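# The price of non-linear dependence in the estimation of large sparse correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple testing (MT) regularises a sample correlation matrix by locating its zeros. This paper asks how accurately the matrix can then be estimated in the spectral norm when uncorrelated series need not be independent. We consider $T$ i.i.d. observations on $N$ series with a well-conditioned correlation matrix. Each row has at most $m$ non-zero correlations, all of order at least $m^{-1/2}$.

If linear combinations of the series have exponential tails, no estimator improves on the worst-case rate $\min\{1,\sqrt{m\log N/T}/\log m\}$, even when given the support. Hence MT is minimax up to a factor $\log m$ for $T\gtrsim m\log^5(NT)$, and the Gaussian rate $\sqrt{(m+\log N)/T}$ is in general unattainable. A loss polynomial in $m$ persists under tails $\exp(-x^\alpha)$ for every $1<\alpha<2$, when $\log N\ge m$ and $T\ge m^2\log^2N$.

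At $\alpha=2$ the conclusion is reversed. An estimator that uses the insignificant correlations as control variates attains the Gaussian rate under arbitrary sub-Gaussian dependence, provided $T\gtrsim(L+\log N)^2$, where $L\le N$ bounds the size of the connected components of the support. Thresholding does not attain it.

**JEL Classifications:** C13, C14, C58
**Keywords:** Sparse correlation matrices, Multiple testing, Non-linear dependence, Minimax rates, Generalised method of moments

## 1 Introduction

Large correlation matrices are used in portfolio choice, in risk measurement and in inference for panels. The spectral norm is a natural loss in these applications, since it bounds the error in the variance of every normalised linear combination. The data are seldom Gaussian. In particular, shared movements in volatility make series dependent even when they are uncorrelated.

The standard estimators under sparsity threshold the sample covariance or correlation matrix (Bickel and Levina (2008), El Karoui (2008), Cai and Liu (2011)). With $N$ series, $T$ observations and $m$ non-zero entries per row, they converge at the rate $m\sqrt{\log N/T}$. Cai and Zhou (2012) show that this rate is optimal, under conditions on $(m,N,T)$, when non-zero entries may be too small to detect.

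Bailey, Pesaran and Smith (2015, BPS; revised as Bailey et al. (2019)) choose the threshold by multiple testing and assume that the non-zero correlations are detectable. Their working paper raises two questions. Can the logarithm be removed once the support is recovered? And does it matter whether zero correlation implies independence? Their Theorem 1 states the rate $m/\sqrt T$, and their Remark 4 suggests that non-linear dependence is immaterial under the spectral norm.

Once the support is known, thresholding is the masked estimator of Levina and Vershynin (2012). Chen, Gittens and Tropp (2012) bound its leading error by $\sqrt{m\log N/T}$ under arbitrary dependence. For Gaussian data with a banded structure, the stochastic error has the smaller order $\sqrt{(m+\log N)/T}$ (Cai, Zhang and Zhou (2010)). We call this the *Gaussian rate*. The two rates correspond to sample sizes $m\log N$ and $m+\log N$. To our knowledge, it was not known whether some estimator attains the Gaussian rate on general supports under tail conditions alone.

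This paper shows that the answer changes exactly at sub-Gaussian tails. Suppose that the observations are i.i.d., that the correlation matrix is well conditioned with non-zero entries of order at least $m^{-1/2}$, and that linear combinations have tails of type $\exp(-x^\alpha)$. Theorem 1 shows that for $1\le\alpha<2$ every estimator has worst-case error of order at least
$$\min\Big\{1,\ \frac{m^{1/\alpha-1/2}}{\log m}\sqrt{\frac{\log N}{T}}\Big\},$$
even if it knows the support. This holds for all $T$ when $\alpha=1$, and for $T\ge m^2\log^2N$ otherwise. At $\alpha=1$ it matches the upper bound for MT up to the factor $\log m$. Theorem 2 shows that at $\alpha=2$ the Gaussian rate is attained by a generalised method of moments (GMM) estimator. It requires $T\gtrsim(L+\log N)^2$, where $L$ bounds the size of the connected components of the support. This covers the regime $N/\sqrt T\to0$ of BPS for every support, and allows $N\gg T$ when the components are small.

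The lower bound cannot be obtained from small blocks, since each block could be estimated by its own sample correlation matrix. We construct a large connected support that carries a nearly Euclidean space of matrices of dimension about $m\log N/\log^2m$. We then realise this space by a stochastic volatility model.

The rest of the paper is organised as follows. Section 2 sets out the model and gives the lower bounds. Section 3 introduces the GMM estimator. Section 4 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $|\cdot|$ is the Euclidean norm or the cardinality, and $\circ$ is the entrywise product. For a random scalar, vector or matrix, $\|X\|_{L_q}$ is the $L_q$ norm of its absolute value, length or spectral norm. Symmetric matrices carry the inner product $\langle X,Y\rangle=\mathrm{tr}(XY)$. On this space $\mathcal I$ is the identity and $Y\otimes Y$ is the operator $X\mapsto\langle Y,X\rangle Y$. We write $\mathcal D(X)=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$. The positive constants $c$ and $C$ depend only on the fixed parameters $K,c_0,p,\delta$ below, and may change from line to line.

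## 2 Estimating a sparse correlation matrix with detectable support

Let $x_1,\dots,x_T$ be i.i.d. in $\mathbb R^N$, with mean $\mu$, diagonal matrix of variances $D$ and correlation matrix $R=(\rho_{ij})$. Put $y_t=D^{-1/2}(x_t-\mu)$. Let $2\le m\le N/2$. Fix $K\ge2$ and $0<c_0\le c_*$, where $c_*$ is a small absolute constant.

**Assumption 1** *Each row of $R$ has at most $m$ non-zero off-diagonal entries, each at least $c_0/\sqrt m$ in absolute value. The eigenvalues of $R$ lie in $[1/2,3/2]$.*

For bounded $m$, the condition on the entries is the minimum correlation condition of BPS.

**Assumption 2** *For a given $\alpha\in[1,2]$, $\|u'y_t\|_{L_q}\le Kq^{1/\alpha}|u|$ for all $u\in\mathbb R^N$ and $q\ge2$.*

Let $\mathcal P_\alpha$ be the class of laws satisfying both assumptions, so that $\mathcal P_2\subset\mathcal P_\alpha\subset\mathcal P_1$. Let $M$ be the 0–1 matrix of the support of $R$. For $2m\le L\le N$, let $\mathcal P_2(L)$ be the subclass of $\mathcal P_2$ in which each connected component of the graph $M$ has at most $L$ vertices. Thus $\mathcal P_2(N)=\mathcal P_2$. The minimax risk of a class $\mathcal P$ is
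$$\mathcal R(\mathcal P)=\inf_{\hat R}\ \inf\Big\{r:\ \sup_{\mathcal P}\Pr\big(\|\hat R-R\|>r\big)\le\tfrac14\Big\}.$$

The MT estimator $\tilde R_{MT}$ retains the sample correlation $\hat\rho_{ij}$ if $|\hat\rho_{ij}|>T^{-1/2}c_p(N)$ and sets it to zero otherwise. Here
$$c_p(N)=\Phi^{-1}\Big(1-\frac{p}{2N^\delta}\Big),\qquad 0<p<1.$$
Throughout, $\delta$ is fixed and exceeds a constant $\delta_0$ that depends only on $K$.

### 2.1 Theoretical limits of estimation

We begin with the MT estimator itself. Part (i) below is essentially due to Chen, Gittens and Tropp (2012).

**Proposition 1** *Suppose that $T\ge Cm\log^5(NT)$.*

*(i) Under every law in $\mathcal P_1$, with probability at least $0.9$, $\tilde R_{MT}$ has support $M$ and $\|\tilde R_{MT}-R\|\le C\sqrt{m\log N/T}$.*

*(ii) If also $C\le m\le\sqrt N$, there is a law in $\mathcal P_2(2m)$ under which $\|\tilde R_{MT}-R\|\ge c\sqrt{m\log N/T}$ with probability at least $0.9$.*

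**Proof.** See Appendix A. ∎

The main result concerns all estimators.

**Theorem 1** *(Lower bounds) The following hold even if $\mu$, $D$ and $M$ are known.*

*(i) For every $T$, the minimax risk over the Gaussian laws in $\mathcal P_2(2m)$ is at least $c\min\{1,\sqrt{(m+\log N)/T}\}$.*

*(ii) Let $1\le\alpha<2$. If $\alpha>1$, suppose that $T\ge m^2\log^2N$. Then*
$$\mathcal R(\mathcal P_\alpha)\ \ge\ c\min\Big\{1,\ \frac{m^{1/\alpha-1/2}}{\log m}\sqrt{\frac{\log N}{T}}\Big\}.\tag{1}$$

**Proof.** See Appendix A. ∎

Part (i) is standard. Combining part (ii) with Proposition 1 gives, for $T\ge Cm\log^5(NT)$,
$$\frac{c}{\log m}\sqrt{\frac{m\log N}{T}}\ \le\ \mathcal R(\mathcal P_1)\ \le\ C\sqrt{\frac{m\log N}{T}}.\tag{2}$$

**Remark 1** Under exponential tails, uniformly consistent estimation requires $T\gg m\log N/\log^2m$, even with a known support. When $m\le\log N$, the bound (1) exceeds the Gaussian rate by a factor of order $m^{1/\alpha-1/2}/\log m$. This is unbounded in $m$ for every $\alpha<2$.

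**Remark 2** By part (i), the rate $m/\sqrt T$ in Theorem 1 of the BPS working paper cannot hold for bounded $m$ as $N\to\infty$. Their proof bounds the expectation of each row sum, whereas the norm involves the largest row sum. In the range of (2), the rate $m/\sqrt T$ is attainable over $\mathcal P_1$ if $\log N=O(m)$. It is unattainable if $\log N/(m\log^2m)\to\infty$.

**Remark 3** BPS measure non-linear dependence by $\kappa_{\max}$, the largest value of $E(y_{it}^2y_{jt}^2)$ over uncorrelated pairs. It equals one under independence. The law in Proposition 1(ii) has $\kappa_{\max}=1+O(1/m)$. The laws behind (1) have $\kappa_{\max}\le1+C\gamma^4$, where $\gamma$ is a constant in the proof that can be made arbitrarily small by reducing $c_*$ and $c$. Hence a value of $\kappa_{\max}$ near one does not rule out the slower rate.

The bound (1) rests on the following construction. For matrices $A_1,\dots,A_k$ and $h\in\mathbb R^k$, write $A(h)=\sum_ah_aA_a$.

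**Proposition 2** *Let $b\ge2^{14}$ and $\ell\ge1$ be integers. Put $k=b\ell$, $s=\lceil\log_2b\rceil$ and $J=2^{256s^2\ell}$. There is a $J\times J$ 0–1 matrix $G$ with at most $2b$ ones in each row and column, and there are matrices $A_1,\dots,A_k$ supported on $G$, such that:*

*(i) every entry of $A_a$ is at most $1/(b\sqrt\ell)$ in absolute value;*

*(ii) $A_a=U_a+V_a$, where $\sum_aU_aU_a'\preceq CI$, $\sum_aV_a'V_a\preceq CI$ and $\|U_a\|,\|V_a\|\le2/\sqrt\ell$;*

*(iii) $\|A(h)\|\ge|h|/8$ for every $h\in\{-1,0,1\}^k$ with at least $k/4$ non-zero entries.*

**Proof.** See Appendix A. ∎

**Remark 4** Part (ii) implies $\|A(h)\|\le C|h|$ for all $h$. For standard normal $g$, every form $u'A(g)v$ with unit $u,v$ therefore has bounded variance, while $E\|A(g)\|\ge c\sqrt{b\log J}/\log b$ by (iii). With independent entries of bounded variance the norm would be $O(\sqrt b+\sqrt{\log J})$ (Bandeira and van Handel (2016)).

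The idea of compressing the noisy hypercube by means of a linear code comes from the "short code" of Barak et al. (2015). The graph is made sparse by the theorem of Kyng, Luh and Song (2020).

## 3 Making use of the insignificant correlations

Under non-linear dependence, the sampling errors of the zero correlations carry information about those of the non-zero ones. Thresholding discards this information. GMM (Hansen (1982)) uses it, as does the empirical likelihood estimator of Chaudhuri, Drton and Richardson (2007). The issue here is how the resulting error depends on $m$ and $N$.

### 3.1 The estimator

Let $n=\lfloor T/6\rfloor$, and take three disjoint subsamples of size $2n$.

1. Apply MT to the first subsample. Record the support $\hat M$ and the diagonal matrix $\hat D$ of sample variances.
2. From the other two subsamples form $z_t=\hat D^{-1/2}(x_{2t}-x_{2t-1})/\sqrt2$. These are indexed by sets $I_2$ and $I_3$, each of size $n$.
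3. For each connected component of $\hat M$, let $Y_t$ be the corresponding diagonal block of $z_tz_t'$. Put
$$\hat{\mathcal C}=\mathcal I+\frac1n\sum_{t\in I_2}Y_t\otimes Y_t,\qquad\bar Y=\frac1n\sum_{t\in I_3}Y_t.$$
Estimate this block by the minimiser of $\langle\bar Y-X,\hat{\mathcal C}^{-1}(\bar Y-X)\rangle$ over symmetric $X$ supported on $\hat M$.
4. Set the entries between components to zero and the diagonal to one. Call the result $\tilde R_{GMM}$.

The estimator involves no tuning constant beyond those of the MT step.

### 3.2 Theoretical properties

**Theorem 2** *(Sub-Gaussian observations) Suppose that $T\ge C(L+\log N)^2$. Under every law in $\mathcal P_2(L)$, with probability at least $0.9$,*
$$\|\tilde R_{GMM}-R\|\le C\sqrt{\frac{m+\log N}{T}}.$$
*Consequently $\mathcal R(\mathcal P_2(L))\asymp\sqrt{(m+\log N)/T}$. In particular, this is the minimax rate over all of $\mathcal P_2$ when $T\ge CN^2$.*

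**Proof.** See Appendix A. ∎

**Remark 5** In the range of Proposition 1(ii), the worst-case error of MT exceeds this rate by a factor of order $\sqrt{\min(m,\log N)}$, although MT recovers the support exactly. The sample correlation matrices of the components would in general give only $\sqrt{(L+\log N)/T}$.

**Remark 6** The proof writes the outer product of a sub-Gaussian vector as the conditional mean of a Gaussian outer product plus a matrix of bounded spectral norm (Lemma 5). We deduce this from results of van Handel (2025) and Hua, Song and Tudose (2026). The GMM error inherits this decomposition, and it also has smaller covariance than the masked error. A recent matrix inequality of Bandeira et al. (2026) turns these two facts into the additive rate.

## 4 Concluding Remarks

Once the support of a sparse correlation matrix is known, the cost of non-linear dependence is governed by the tails. Under exponential tails the product $m\log N$ is unavoidable up to powers of $\log m$, and MT is nearly minimax. Under sub-Gaussian tails, and with $T\gtrsim(L+\log N)^2$, the sum $m+\log N$ is attainable, but not by MT.

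Three questions remain open.

- The bounds in (2) differ by a factor $\log m$, and (1) improves on the Gaussian bound only when $\log N$ is large relative to $\log^2m$.
- For $1<\alpha<2$ we have no upper bound that matches (1).
- We do not know whether Theorem 2 holds for connected supports when $T\ll N^2$.

The constants have not been optimised, and we make no claims about small samples.

## Appendix A: Mathematical proofs of the main results

The lemmas used here are stated and proved in Appendix B. We write $S=T^{-1}\sum_ty_ty_t'$ and $\bar y=T^{-1}\sum_ty_t$.

**Proof of Proposition 1.** On the event of Lemma 1, put $\Lambda=\mathrm{diag}(S_{ii}-\bar y_i^2)^{-1/2}$. Then $\|\Lambda-I\|\le C\sqrt{\log N/T}$ and
$$\tilde R_{MT}-R=\Lambda[M\circ(S-R)]\Lambda+(\Lambda R\Lambda-R)-\Lambda[M\circ\bar y\bar y']\Lambda.\tag{A.1}$$
The last two terms have norm at most $C\sqrt{\log N/T}+Cm\log N/T$.

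(i) Theorem 3.1 of Chen, Gittens and Tropp (2012), for a mask with at most $m+1$ ones per row, gives
$$\|M\circ(S-R)\|_{L_2}\le C\sqrt{\frac{m\log N}T}\sup_{|u|=1}\|u'y_1\|_{L_4}^2+\frac{Cm\log N}T\Big(E\max_{i,t}y_{it}^4\Big)^{1/2}.$$
By Assumption 2 the last factor is at most $C\log^2(NT)$. The condition on $T$ and Markov's inequality give (i).

(ii) Let $b$ be the largest power of two not exceeding $m$, and let $H$ be the Sylvester Hadamard matrix of order $b$. The 0–1 matrix $G=(H+\mathbf{11}')/2$ has at least $b^2/2$ ones, and $G\circ H=G$. Let $G^\pm$ be its signing from Lemma 2.

Form $\lfloor N/2b\rfloor\ge\sqrt N/4$ independent blocks. Given a random sign $\xi_{jt}$, block $j$ at time $t$ is centred normal with covariance
$$I+\mathcal D(G^\pm+\xi_{jt}H)/(26\sqrt b).$$
This lies between $I/2$ and $3I/2$. Any remaining coordinates are independent standard normal. The law belongs to $\mathcal P_2(2m)$.

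Let $j$ maximise the time average $\bar\xi_j$. The binomial tail bound $\Pr(\bar\xi_1\ge x/\sqrt T)\ge ce^{-Cx^2}$, valid for $0\le x\le c\sqrt T$, gives $\bar\xi_j\ge c\sqrt{\log N/T}$ with probability at least $0.99$.

Let $Q$ be $1/b$ times the sum of the entries of $S-R$ over the positions of $G$ in block $j$. Then $|Q|\le\|M\circ(S-R)\|$. Given the signs, $Q$ has mean at least $\bar\xi_j\sqrt b/52$ and variance at most $C\|G/b\|_F^2/T\le C/T$. Chebyshev's inequality and (A.1) give (ii) for large $m$. ∎

**Proof of Proposition 2.** Put $d=4s$, $r=2s\ell$ and $\nu=32dr$, so that $J=2^\nu$.

*Step 1: an expanding family of sets.* There are subsets $S_1,\dots,S_k$ of $\{1,\dots,\nu\}$, each of size $d$, such that
$$\text{any } j \text{ of them cover more than } 3dj/4 \text{ points, for } 1\le j\le r.\tag{A.2}$$
To see this, divide the $\nu$ points into $d$ groups of size $32r$. Let each $S_a$ choose one point from each group, uniformly and independently. Fix $j$ sets and reveal their $dj$ choices in turn. Each choice repeats an earlier one with conditional probability at most $j/(32r)$. Failure requires $dj/4=sj$ repeats, and so has probability at most $2^{dj}(j/32r)^{sj}=(j/2r)^{sj}$. Summing over all families gives at most
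$$\sum_{j=1}^r\Big[\frac{ek}j\Big(\frac j{2r}\Big)^s\Big]^j\le\sum_{j\ge1}\Big(\frac e{2s}\Big)^j<1.$$

We use two consequences of (A.2). First, a non-empty family of at most $r$ of the sets covers some point exactly once, so its symmetric difference is non-empty.

Second, put $\varrho=e^{-1/(d\ell)}$ and $n(F)=\#\{a:|S_a\cap F|\ge d/2\}$. Then
$$n(F)\,\varrho^{2|F|}\le\ell\qquad\text{for every }F\subset\{1,\dots,\nu\}.\tag{A.3}$$
Indeed, $j\le r$ of the sets counted by $n(F)$ cover at most $|F|+dj/2$ points, so $j<4|F|/d$. If $|F|\le rd/4$, this excludes $j=r$ and gives $n(F)\le4|F|/d$. Then (A.3) follows from $4te^{-2t}\le1$ with $t=|F|/(d\ell)$. If $|F|>rd/4$, the left side of (A.3) is at most $ke^{-s}\le\ell$.

*Step 2: the matrices.* Identify $\mathbb R^J$ with the functions on $\{-1,1\}^\nu$, with the inner product of the uniform measure. This does not affect transposes or operator norms. The characters $\chi_F(x)=\prod_{i\in F}x_i$ form an orthonormal basis.

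Let $P$ be the transition matrix that flips each coordinate independently with probability $(1-\varrho)/2$. It is doubly stochastic, and $P\chi_F=\varrho^{|F|}\chi_F$. Its largest entry is
$$\Big(\frac{1+\varrho}2\Big)^\nu\le e^{-\nu/(4d\ell)}=e^{-16s}\le\frac1b.$$
Lemma 2 provides a 0–1 matrix $G$ with at most $2b$ ones per row and column, and
$$\|G/b-P\|\le8/\sqrt b.\tag{A.4}$$
Define $A_a=\ell^{-1/2}\,\mathrm{diag}(\chi_{S_a})\,G/b$. Part (i) is immediate.

*Step 3: part (ii).* The operator $\ell^{-1/2}\mathrm{diag}(\chi_{S_a})P$ maps $\chi_F$ to $\ell^{-1/2}\varrho^{|F|}\chi_{F\triangle S_a}$. Write it as $U_a+V_a^0$. Here $U_a$ acts in this way when $|F\triangle S_a|>|F|$ and gives zero otherwise, and $V_a^0$ acts on the remaining characters. Each has norm at most $\ell^{-1/2}$.

The map $F\mapsto F\triangle S_a$ is a bijection, so $V_a^{0\prime}V_a^0$ and $U_aU_a'$ are diagonal in the character basis. Also, $|F\triangle S_a|\le|F|$ exactly when $|S_a\cap F|\ge d/2$. Hence the entry of $\sum_aV_a^{0\prime}V_a^0$ at $F$ is $n(F)\varrho^{2|F|}/\ell\le1$, by (A.3). The entry of $\sum_aU_aU_a'$ at $F$ is
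$$\frac1\ell\sum_{a:\,|F\triangle S_a|<|F|}\varrho^{2|F\triangle S_a|}\le\frac{n(F)\varrho^{2|F|-2d}}\ell\le e^2.$$

The remainder is $E_a=\ell^{-1/2}\mathrm{diag}(\chi_{S_a})(G/b-P)$. By (A.4), $\|E_a\|\le\ell^{-1/2}$ and
$$\sum_aE_a'E_a=b\,(G/b-P)'(G/b-P)\preceq64I.$$
Taking $V_a=V_a^0+E_a$ proves (ii).

*Step 4: part (iii).* Let $h$ have $k_1\ge k/4$ non-zero entries, and put $f=\sum_ah_a\chi_{S_a}$. Let $e_j$ be the $j$th elementary symmetric polynomial in the $k_1$ sign-valued functions $h_a\chi_{S_a}$.

Since $r\ge2\ell+4$, Step 1 shows that products over distinct index sets of size at most $\ell+2$ are distinct characters, up to sign. Thus $|e_j|^2=\binom{k_1}j$ for $j\le\ell+2$, and $e_{\ell+2}$ is orthogonal to $e_\ell$ and to $Pe_\ell$. Moreover,
$$fe_{\ell+1}=(\ell+2)e_{\ell+2}+(k_1-\ell)e_\ell,$$
which gives $|fe_{\ell+1}|\le2(k_1-\ell)|e_\ell|$.

Each character in $e_\ell$ has degree at most $d\ell$, so $\langle e_\ell,Pe_\ell\rangle\ge e^{-1}|e_\ell|^2$. By (A.4),
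$$\sqrt\ell\,\langle e_{\ell+1},A(h)e_\ell\rangle=\langle fe_{\ell+1},(G/b)e_\ell\rangle\ge\Big(\frac1e-\frac{16}{\sqrt b}\Big)(k_1-\ell)|e_\ell|^2\ge\frac{k_1-\ell}5|e_\ell|^2.$$
Finally, $|e_{\ell+1}|=|e_\ell|\sqrt{(k_1-\ell)/(\ell+1)}$. Therefore $\|A(h)\|\ge\sqrt{k_1-\ell}/5\ge\sqrt{k_1}/8$. ∎

**Proof of Theorem 1.** We use two standard facts (Tsybakov (2009, Chapter 2)). First, there is a set $\mathcal H_k\subset\{-1,1\}^k$ with $\log|\mathcal H_k|\ge k/8$ whose elements differ pairwise in at least $k/4$ places.

Second, consider $Q$ hypotheses whose correlation matrices are pairwise at distance at least $\Delta$. Suppose that the Kullback–Leibler divergence of each sample law from a common law is at most $\frac14\log Q$, and that $Q\ge16$. Then Fano's inequality bounds the risk below by $\Delta/3$.

Within each family below, $\mu=0$, $D=I$ and the support is fixed.

(i) For centred normal laws satisfying Assumption 1, the divergence per observation is at most $C$ times the squared Frobenius distance.

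Take $\lfloor N/2\rfloor$ disjoint pairs with correlation $1/4$, and raise one of these correlations by $\varepsilon/4$, where $\varepsilon^2=c\min(1,\log N/T)$. Fano's inequality gives risk at least $c\varepsilon$. For bounded $N$, Le Cam's two-point bound gives the same.

For $m\ge64$, let $b$ and $H$ be as in the proof of Proposition 1(ii), and let $u$ be the first coordinate vector. Use one block $I+\mathcal D(2H+\varepsilon uh')/(8\sqrt b)$, with $h\in\mathcal H_b$ and $\varepsilon^2=c\min(1,b/T)$. The separation is at least $c\varepsilon$ and the divergence is at most $CT\varepsilon^2$. This proves (i).

(ii) Let $b=\lfloor m/2\rfloor$, $s=\lceil\log_2b\rceil$ and $\ell=\lfloor\log_2(N/2)/(256s^2)\rfloor$. If $b<2^{14}$ or $\ell=0$, then (1) follows from (i). Otherwise Proposition 2 applies, with $2J\le N$ and
$$cm\log N/\log^2m\le k\le m\log N.$$
We construct the first $2J$ coordinates and take the others to be independent standard normal. Put
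$$\lambda=b^{1/\alpha-1},\qquad\varepsilon^2=\min\{1,k/(32T)\}.$$

*Step 1: the latent variable.* Let $E_0$ denote expectation when $\xi$ is uniform on $\{-1,1\}^k$. We choose odd matrix functions $\tilde U(\xi)$ and $\tilde V(\xi)$, and odd scalar functions $\phi_h(\xi)$ for $h\in\mathcal H_k$, as follows.

- If $\alpha=1$, take $\tilde U=U(\xi)$, $\tilde V=V(\xi)$ and $\phi_h=\mathrm{sign}(h'\xi)$.
- If $\alpha>1$, obtain $\tilde U$ and $\tilde V'$ by applying Lemma 3 to the families $(U_a)$ and $(V_a')$, after scaling by a constant. Proposition 2(ii) gives the hypotheses, since $k\cdot4/\ell=4b$. Take $\phi_h=h'\xi/\sqrt k$.

In both cases $E_0\phi_h^2\le1$ and $\varepsilon|\phi_h|\le1$. For $\alpha>1$ the second inequality uses $T\ge k^2$. In both cases, too,
$$E_0[\phi_h(\tilde U+\tilde V)]=\beta A(h)/\sqrt k.\tag{A.5}$$
Here $\beta=1$ if $\alpha>1$, and $\beta=E_0|\sum_a\xi_a|/\sqrt k\in[1/2,1]$ if $\alpha=1$.

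Furthermore, for $q\ge2$,
$$\lambda\|\tilde U'u\|_{L_q}+\lambda\|\tilde Vu\|_{L_q}\le Cq^{1/\alpha-1/2}|u|.\tag{A.6}$$
For $\alpha=1$ this is Khintchine's inequality together with Proposition 2(ii). For $\alpha>1$ it follows from Lemma 3 and $\min(q,b)^{1/2}\le q^{1/\alpha-1/2}b^{1-1/\alpha}$.

Under hypothesis $h$, let $\xi$ have density $1+\varepsilon\phi_h$ with respect to the uniform law. Since $\phi_h$ is odd, every even function of $\xi$ has the same distribution under all hypotheses. In particular, (A.6) continues to hold.

*Step 2: the observations.* Let $z_1,z_2$ be standard normal in $\mathbb R^J$, independent of each other and of $\xi$. Set
$$w=\begin{pmatrix}\lambda\tilde Uz_1+z_2\\z_1+\lambda\tilde V'z_2\end{pmatrix}.$$
Given $\xi$, this vector is centred normal. By (A.6), $\|u'w\|_{L_q}\le Cq^{1/\alpha}|u|$. By (A.5),
$$E(ww')=\Omega+\lambda\varepsilon\beta\,\mathcal D(A(h))/\sqrt k.$$
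The matrix $\Omega$ is block diagonal, with blocks $I+\lambda^2E_0\tilde U\tilde U'$ and $I+\lambda^2E_0\tilde V'\tilde V$. It does not depend on $h$, and $\|\Omega\|\le C$.

Let $G^\pm$ be the signing of $G$ from Lemma 2, and let $\gamma$ be a small absolute constant. Put $y=\gamma w+\eta$, where $\eta$ is independent and centred normal with covariance
$$I-\gamma^2\Omega+2\gamma^2\mathcal D(G^\pm)/\sqrt b.$$
The covariance matrix of $y$ is the correlation matrix
$$R_h=I+\gamma^2\,\mathcal D\Big(\frac{2G^\pm}{\sqrt b}+\frac{\lambda\varepsilon\beta A(h)}{\sqrt k}\Big).$$

By Proposition 2(i), the entries of $A(h)/\sqrt k$ are at most $1/\sqrt b$ in absolute value. Hence the off-diagonal support of $R_h$ is exactly that of $\mathcal D(G)$, and its non-zero entries are at least $\gamma^2/\sqrt m$ in absolute value. By Proposition 2(ii), $\|R_h-I\|\le C\gamma^2$. For small $\gamma$ and $c_*\le\gamma^2$, both assumptions therefore hold with $K=2$.

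The fourth cumulants of $y$ are $\gamma^4$ times those of $w$, which justifies Remark 3.

*Step 3: information and separation.* The law of $y$ given $\xi$ does not depend on $h$. The divergence of the sample from the sample with uniform $\xi$ is therefore at most $T\varepsilon^2E_0\phi_h^2\le k/32$.

For distinct $h,\tilde h\in\mathcal H_k$, Proposition 2(iii) applied to $(h-\tilde h)/2$ gives $\|R_h-R_{\tilde h}\|\ge\gamma^2\lambda\varepsilon/16$. By Fano's inequality the risk is at least $c\lambda\varepsilon$. Since
$$\lambda\sqrt k\ge c\,m^{1/\alpha-1/2}\sqrt{\log N}/\log m,$$
this proves (1). ∎

**Proof of Theorem 2.** The lower bound is Theorem 1(i). For the upper bound, apply Lemma 1 to the first subsample and condition on that subsample. With probability at least $0.99$, $\hat M=M$ and $\Lambda=\hat D^{-1/2}D^{1/2}$ satisfies $\|\Lambda-I\|\le C\sqrt{\log N/T}$.

The $z_t$ are then i.i.d., centred and sub-Gaussian with constant $CK$. Their covariance $\Lambda R\Lambda$ is supported on $M$ and lies within $C\sqrt{\log N/T}$ of $R$. Resetting the diagonal at most doubles the error. It therefore suffices to estimate $EY_t$ on each component, with failure probability at most $0.05/N$. Fix a component and put $q=\lceil\log N\rceil$.

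*Step 1: the weighting operator.* By Lemma 5, $Y_t=\zeta_t+H_t$ with $\|H_t\|\le C$. Define
$$\mathcal B=E(H_t\otimes H_t),\qquad\mathcal V=\mathcal I+\mathcal B.$$
For either subsample, let $\hat{\mathcal Y}$, $\hat{\mathcal Z}$ and $\hat{\mathcal B}$ be the averages of $Y_t\otimes Y_t$, $\zeta_t\otimes\zeta_t$ and $H_t\otimes H_t$. Then
$$\hat{\mathcal Y}\preceq2\hat{\mathcal Z}+2\hat{\mathcal B},\qquad\hat{\mathcal B}\preceq2\hat{\mathcal Z}+2\hat{\mathcal Y}.\tag{A.7}$$

The norm $\|\hat{\mathcal Z}\|$ is convex in $(\zeta_t)$. Jensen's inequality and Lemmas 5 and 6 give $\|\hat{\mathcal Z}\|_{L_q}\le C$.

Next, $\|\mathcal V^{-1/2}H_t\|_F^2\le CL$ and $\mathcal V^{-1/2}\mathcal B\mathcal V^{-1/2}\preceq\mathcal I$. The matrix Bernstein inequality (Tropp (2012)) yields
$$\Pr\big(\|\mathcal V^{-1/2}(\hat{\mathcal B}-\mathcal B)\mathcal V^{-1/2}\|>x\big)\le2N^2\exp\{-cn\min(x,x^2)/L\}.$$
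Since $n\ge CL\log N$, (A.7) has two consequences. For the second subsample, with probability at least $1-0.01/N$,
$$c\mathcal V\preceq\hat{\mathcal C}\preceq C\mathcal V.\tag{A.8}$$
For the third subsample, $\hat{\mathcal Y}\preceq\Xi\mathcal V$ for a random variable $\Xi$ with $\|\Xi\|_{L_q}\le C$. We now condition on a second subsample that satisfies (A.8).

*Step 2: two variance comparisons.* The estimate is $\mathcal L\bar Y$, where $\mathcal L$ is the projection onto the matrices supported on $M$ that is orthogonal for $\langle\cdot,\hat{\mathcal C}^{-1}\cdot\rangle$. In particular, $\mathcal L\,EY_t=EY_t$.

Let $\mathcal K$ be any linear map that fixes the matrices supported on $M$. Then $\mathcal K=\mathcal L+\mathcal K(\mathcal I-\mathcal L)$ and $(\mathcal I-\mathcal L)\hat{\mathcal C}\mathcal L^*=0$. Hence $\mathcal L\hat{\mathcal C}\mathcal L^*\preceq\mathcal K\hat{\mathcal C}\mathcal K^*$. Take first $\mathcal K=\mathcal I$, and then $\mathcal K=\mathcal M$, the map $X\mapsto M\circ X$. By (A.8),
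$$\mathcal L\mathcal V\mathcal L^*\preceq C\mathcal V,\qquad\mathcal L\mathcal V\mathcal L^*\preceq C\mathcal M\mathcal V\mathcal M.\tag{A.9}$$

*Step 3: the spectral norm.* Let the $g_t$ be independent standard normal scalars, and put $W=n^{-1/2}\sum_{t\in I_3}g_t\mathcal LY_t$. Symmetrisation gives
$$\|\mathcal L(\bar Y-EY_t)\|_{L_{2q}}\le\sqrt{2\pi/n}\,\|W\|_{L_{2q}}.$$
Given the data, $W$ is Gaussian. By (A.9), its covariance operator $\Gamma$ satisfies both
$$\Gamma\preceq C\Xi\mathcal V\qquad\text{and}\qquad\Gamma\preceq C\Xi\mathcal M\mathcal V\mathcal M.$$

We use the parameters $\sigma$ and $v$ of Lemma 4, conditionally on the data. The parameter $\sigma(W)=\sup_{|u|=1}\|Wu\|_{L_2}$ obeys the triangle inequality. Its square is monotone and subadditive in the covariance operator.

The covariance $\mathcal M$ has $\sigma^2\le m+1$. By the Cauchy–Schwarz inequality, $\|M\circ H\|^2\le(m+1)\|H\|^2$ for every $H$. So the covariance $\mathcal M\mathcal B\mathcal M$ has $\sigma^2\le Cm$. The second bound on $\Gamma$ now gives $\sigma^2(W)\le C\Xi m$.

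Write $W=W_1+W_2$, with $W_1=\mathcal V^{-1}W$ and $W_2=\mathcal B\mathcal V^{-1}W$. The first bound on $\Gamma$ gives
$$\mathrm{Cov}(W_1)\preceq C\Xi\mathcal V^{-1}\preceq C\Xi\mathcal I,\qquad\mathrm{Cov}(W_2)\preceq C\Xi\mathcal B\mathcal V^{-1}\mathcal B\preceq C\Xi\mathcal B.$$
Hence $v^2(W_1)\le C\Xi$ and $\sigma^2(W_2)\le C\Xi\|EH_t^2\|\le C\Xi$. By the triangle inequality, $\sigma^2(W_1)\le C\Xi m$.

Lemma 4, applied to $W_1$ and to $W_2$, bounds the conditional $L_{2q}$ norm of $W$ by $C\sqrt{\Xi(m+q)}$. Integrating over the third subsample gives $\|W\|_{L_{2q}}\le C\sqrt{m+q}$. Markov's inequality at order $2q$ gives the required failure probability. ∎

## Appendix B: Technical lemmas

### B.1 Statement of technical lemmas

**Lemma 1** *Let Assumptions 1 and 2 hold. Suppose that $T\ge Cm\log^5(NT)$, or that $\alpha=2$ and $T\ge Cm\log N$. With probability at least $0.99$, $\tilde R_{MT}$ has support $M$ and*
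$$\max_{i,j}|S_{ij}-\rho_{ij}|+\max_i|\bar y_i|\le C\sqrt{\log N/T}.$$

**Lemma 2** *If $P$ is doubly stochastic with entries at most $1/b$, where $b\ge64$, there is a 0–1 matrix $G$ with at most $2b$ ones per row and column and $\|G-bP\|\le8\sqrt b$. For any $b\ge1$, every 0–1 matrix with at most $2b$ ones per row and column has a signing $G^\pm$ with $\|G^\pm\|\le12\sqrt b$.*

**Lemma 3** *Suppose that $\sum_aU_aU_a'\preceq I$ and $\sum_aU_a'U_a\preceq bI$, where $b\ge1$. Let $\xi$ be uniform on $\{-1,1\}^k$. There is an odd matrix function $\tilde U(\xi)$ with $E(\xi_a\tilde U)=U_a$ for every $a$, and*
$$\|\tilde U'u\|_{L_q}\le C\min(q,b)^{1/2}|u|\qquad\text{for all }q\ge2.$$

**Lemma 4** *Let $W=\sum_ag_aA_a$, with symmetric $d\times d$ matrices $A_a$ and independent standard normal $g_a$. Put $\sigma^2=\|\sum_aA_a^2\|$ and $v^2=\sup_{|h|=1}\|A(h)\|_F^2$, the norm of the covariance operator of $W$. For every integer $q\ge1$,*
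$$\|W\|_{L_{2q}}\le2d^{1/2q}\big(\sigma^2+q\min(\sigma,v)^2\big)^{1/2}.$$

**Lemma 5** *Let $z$ be centred, with $\|u'z\|_{L_q}\le K\sqrt q\,|u|$ for all $u$ and $q\ge2$. There is a coupling with a standard normal vector $g$ such that*
$$zz'=\zeta+H,\qquad\zeta=\tau^2E(gg'-I\mid z),\qquad0\preceq H\preceq\tau^2I,$$
*where $\tau$ is an absolute multiple of $K$.*

**Lemma 6** *Let $g_1,\dots,g_n$ be independent standard normal vectors of dimension $d$, and let $n\ge(d+q)^2$ with $q\ge1$ an integer. Then*
$$\Big\|\frac1n\sum_t(g_tg_t'-I)\otimes(g_tg_t'-I)\Big\|_{L_q}\le C.$$

### B.2 Proofs of technical lemmas

**Proof of Lemma 1.** For centred i.i.d. variables, Rosenthal's inequality in the form of Pinelis (1994) reads
$$\Big\|\sum_tX_t\Big\|_{L_q}\le C\Big(\sqrt{qT}\,\|X_1\|_{L_2}+q\,\big\|\max_t|X_t|\big\|_{L_q}\Big).$$
Take $q=2\log N$, and $X_t=y_{it}y_{jt}-\rho_{ij}$ or $X_t=y_{it}$. The norm of the maximum is at most $C\log^2(NT)$, so the first term dominates. Markov's inequality and a union bound give the displayed estimate. For $\alpha=2$, Bernstein's inequality gives it when $T\ge C\log N$.

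It follows that $\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|\le C_1\sqrt{\log N/T}$, where $C_1$ depends only on $K$. For $\delta\ge\delta_0$ we have $C_1\sqrt{\log N}\le c_p(N)\le C\sqrt{\log N}$. Since $T\ge Cm\log N$, we also have $2c_p(N)/\sqrt T<c_0/\sqrt m$. Hence every test decides correctly. ∎

**Proof of Lemma 2.** Kyng, Luh and Song (2020, Theorem 1.4) prove the following. For vectors $u_i$ and independent, finitely supported random variables $\xi_i$, some outcome satisfies
$$\Big\|\sum_i(\xi_i-E\xi_i)u_iu_i'\Big\|\le4\Big\|\sum_i\mathrm{Var}(\xi_i)(u_iu_i')^2\Big\|^{1/2}.$$

Let $u_{xy}$ stack the $x$th and $y$th coordinate vectors, so that $(u_{xy}u_{xy}')^2=2u_{xy}u_{xy}'$. Take $\xi_{xy}$ Bernoulli with mean $bP_{xy}$. The right side is at most $4\|2b(I+\mathcal D(P))\|^{1/2}\le8\sqrt b$. On the left, the off-diagonal block is $G-bP$, and the diagonal entries are the row and column sums of $G$ minus $b$. This proves the first claim.

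For the second claim, take random signs on the ones of $G$. The right side is then at most $4\sqrt{8b}$. ∎

**Proof of Lemma 3.** We follow the iterated truncation method of Haagerup and Musat (2007). Put $X=U(\xi)$ and let $|u|=1$. Expanding in the orthonormal variables $\xi_a\xi_{a'}$ gives
$$E|XX'u|^2\le1+2\sum_{a,a'}|U_aU_{a'}'u|^2\le3b,\qquad E|X'Xu|^2\le b^2+2\sum_{a,a'}|U_a'U_{a'}u|^2\le3b^2.$$

Split the singular value decomposition as $X=X^\flat+X^\sharp$, where $X^\flat$ contains the singular values not exceeding $\sqrt{12b}$. Both parts are odd in $\xi$. We have $X^\sharp X^{\sharp\prime}\preceq(XX')^2/(12b)$, and likewise for the transpose. Hence
$$EX^\sharp X^{\sharp\prime}\preceq I/4,\qquad EX^{\sharp\prime}X^\sharp\preceq bI/4.$$
By Bessel's inequality, the matrices $2E(\xi_aX^\sharp)$ again satisfy the hypotheses of the lemma.

Iterate to obtain $X_0=X,X_1,\dots$, and put $\tilde U=\sum_j2^{-j}X_j^\flat$. The first-order coefficients telescope, so $E(\xi_a\tilde U)=U_a$. Finally, $|X_j^{\flat\prime}u|\le\min(\sqrt{12b},|X_j'u|)$, and $\|X_j'u\|_{L_q}\le\sqrt q$ by Khintchine's inequality. ∎

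**Proof of Lemma 4.** This strengthening of the non-commutative Khintchine inequality, and the method of proof, are due to Bandeira et al. (2026). We give the argument for completeness.

On vector-valued polynomials $\psi(g)$, define $\mathcal A\psi=\sum_aA_a\partial_a\psi$. Its adjoint is $\mathcal A^*\psi=\sum_aA_a(g_a-\partial_a)\psi$, so $W\psi=\mathcal A\psi+\mathcal A^*\psi$. With $u_a=\partial_a\psi$, Gaussian integration by parts gives
$$E|\mathcal A^*\psi|^2=\sum_aE|A_a\psi|^2+E\sum_{a,a'}\langle A_au_{a'},A_{a'}u_a\rangle.$$

By the Cauchy–Schwarz inequality, the double sum is at most $\sigma^2\sum_a|u_a|^2$. It also equals $\sum_{i,j,l}t_{ijl}t_{ilj}$, where $t_{ijl}=\sum_a(A_a)_{ij}(u_a)_l$. Hence it is at most
$$\sum_{i,j,l}t_{ijl}^2=\sum_l\Big\|\sum_a(u_a)_lA_a\Big\|_F^2\le v^2\sum_a|u_a|^2.$$

If $\psi$ has degree at most $q$, then $\sum_aE|u_a|^2\le qE|\psi|^2$. On such polynomials $\mathcal A^*$ therefore has norm at most $(\sigma^2+q\min(\sigma,v)^2)^{1/2}$. By duality, so does $\mathcal A$. Apply $W$ to each constant coordinate vector $q$ times, and sum the squared norms to bound $E\,\mathrm{tr}\,W^{2q}$. ∎

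**Proof of Lemma 5.** By van Handel (2025, Theorem 1.1), there is an absolute multiple $\tau$ of $K$ such that $z/\tau$ is dominated by $g/2$ in the convex order.

Suppose first that $z$ takes finitely many values. Hua, Song and Tudose (2026, Proposition 3.3) then give a coupling with $E(g\mid z)=z/\tau$, in which the conditional density of $g$ is the standard normal density times a log-concave function. By the inequality of Brascamp and Lieb (1976), $F=\mathrm{Cov}(g\mid z)$ satisfies $0\preceq F\preceq I$. Thus
$$E\big[\psi(z)\,(gg'-zz'/\tau^2-F)\big]=0\quad\text{for all bounded continuous }\psi.\tag{B.1}$$

In general, approximate $z$ by its conditional expectations on increasing finite $\sigma$-fields. These satisfy the same domination. The corresponding triples $(z,g,F)$ are tight and have bounded fourth moments. Hence (B.1) and $0\preceq F\preceq I$ pass to a weak limit point. Take $H=\tau^2\{I-E(F\mid z)\}$. ∎

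**Proof of Lemma 6.** The norm in question equals $n^{-1}\sup_{|a|=1}\|\sum_ta_t(g_tg_t'-I)\|_F^2$. Let $(\tilde g_t)$ be an independent copy of $(g_t)$. By rotation invariance, $g_tg_t'-\tilde g_t\tilde g_t'$ is distributed as $g_t\tilde g_t'+\tilde g_tg_t'$. By Jensen's inequality it is therefore enough to show that $\|X\|_{L_{2q}}^2\le Cn$, where $X$ is the $d^2\times n$ matrix with columns $\mathrm{vec}(g_t\tilde g_t')$.

Given $(\tilde g_t)$, the matrix $\mathcal D(X)$ is Gaussian, of order at most $2n$, with
$$v^2=2\max_t|\tilde g_t|^2,\qquad\sigma^2\le d\max_t|\tilde g_t|^2+\Big\|\sum_t\tilde g_t\tilde g_t'\Big\|.$$
Apply Lemma 4 with $q_1=q+\lceil\log2n\rceil$. The $L_{q_1}$ norms of $\max_t|\tilde g_t|^2$ and $\|\sum_t\tilde g_t\tilde g_t'\|$ are at most $C(d+q_1)$ and $C(n+d+q_1)$ respectively. Hence $\|X\|_{L_{2q}}^2\le C\{n+(d+q_1)^2\}\le Cn$. ∎
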